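# Uniform-in-bandwidth consistency of entropy estimators with higher-order kernels: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which piecewise polynomial product kernels, and which thresholds, make the two classical kernel-type estimators of Shannon's entropy consistent without smoothness assumptions on the density. The plug-in estimator is strongly consistent for all these kernels, uniformly in the bandwidth and the threshold. The resubstitution estimator is consistent if and only if some differential operator with constant coefficients maps the kernel to a nonzero nonnegative measure. If such a kernel changes sign, consistency is uniform in the bandwidth exactly when the threshold satisfies $\log(1/\gamma_n)=o(n)$. The standard polynomial kernels of orders $4,8,12,\dots$ always fail the criterion, whereas those of orders $6,10,14,\dots$ meet it once they are smooth enough.

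*AMS Subject Classification:* 62G05; 62G07; 62G20; 60F15; 94A17.

*Keywords:* Entropy; Higher-order kernels; Threshold; Uniform in bandwidth; Consistency.

## 1. Introduction and estimation

Consider independent copies $X_1,X_2,\dots$ of a random vector $X$ with Lebesgue density $f$ on $\mathbb R^d$, $d\ge1$. With $0\log0=0$, the entropy of $f$ is
$$H(f):=-\int_{\mathbb R^d}f(x)\log f(x)\,dx=-\mathbb E\log f(X).\tag{1.1}$$

Inserting a kernel density estimator in the first expression gives the plug-in estimator of Dmitriev and Tarasenko (1973). Inserting it in the second, and averaging over the sample, gives the resubstitution estimator of Ahmad and Lin (1976). Beirlant et al. (1997) survey the subject. Rates under smoothness assumptions can be found in Joe (1989), Hall and Morton (1993) and Han et al. (2020). Consistency without smoothness was studied by Györfi and van der Meulen (1987, 1991) for estimators built on histograms and nonnegative kernels, and by Devroye and Györfi (2021) for the nearest neighbor estimator.

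Kernels of order higher than two reduce the bias, but they take negative values. The density estimate may then be arbitrarily close to zero at a sample point, where its logarithm is needed. One remedy is to assume that $f$ is bounded away from zero, as in Kandasamy et al. (2015). Another, used by Bouzebda and Elhattab (2011), is to discard the values of the estimate below a threshold that tends to zero.

We ask whether a threshold really makes such kernels safe when $f$ is not smooth, and how small it may be. The answer depends on the kernel through an explicit criterion. We have not found this question in the literature.

The density will be subject to two conditions.

**(F.1)** $\int f|\log f|<\infty$.

**(F.2)** The coordinatewise integer part $\lfloor X\rfloor$ has finite discrete entropy.

The tail condition (F.2) is classical (see Beirlant et al., 1997), and holds as soon as $\mathbb E\log(1+\|X\|)<\infty$. The kernel is a product $K(t)=k(t_1)\cdots k(t_d)$, where

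**(K.1)** $k$ is right continuous, piecewise polynomial with finitely many knots, zero outside $[-1,1]$, and $\int k=1$;

**(K.2)** the origin is not a knot, and $k(0)>0$.

For a bandwidth $h>0$ and a threshold $\gamma\ge0$, put
$$f_{n,h}(x):=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad A_{n,h,\gamma}:=\{x:\ f_{n,h}(x)\ge\gamma,\ f_{n,h}(x)>0\}.$$
The *plug-in* and *resubstitution* estimators are
$$H^{(1)}_{n,h,\gamma}:=-\int_{A_{n,h,\gamma}}f_{n,h}\log f_{n,h},\qquad H^{(2)}_{n,h,\gamma}:=-\frac1n\sum_{i:\,X_i\in A_{n,h,\gamma}}\log f_{n,h}(X_i).\tag{1.2}$$

Following Einmahl and Mason (2005), we seek convergence that is uniform over a range of tuning parameters, which covers data-driven choices. Results that are uniform in $h$ were obtained for entropy by Giné and Mason (2008) and by Bouzebda and Elhattab (2011). The latter authors leave uniformity in $\gamma$ as an open problem. Our consistency theorems are uniform in both parameters.

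Section 2 contains the results, Section 3 discusses their scope, and Section 4 gives the proofs.

## 2. Main results

Throughout, we consider deterministic sequences such that
$$0<h_n'\le h_n''\to0,\qquad n(h_n')^d\to\infty,\qquad 0\le\gamma_n'\le\gamma_n''\to0.\tag{2.1}$$
For $j=1,2$, set
$$\Delta_n^{(j)}:=\sup_{h_n'\le h\le h_n''}\ \sup_{\gamma_n'\le\gamma\le\gamma_n''}\big|H^{(j)}_{n,h,\gamma}-H(f)\big|.$$
We begin with the cases in which no threshold is needed.

**Theorem 2.1.** *Assume (K.1-2), (F.1-2) and (2.1). Then $\Delta^{(1)}_n\to0$ a.s. If $k\ge0$, then also $\Delta_n^{(2)}\to0$ a.s.*

For kernels that change sign, the behavior of $H^{(2)}$ is decided by the following condition, where $D$ denotes differentiation in the sense of distributions.

**(K.3)** There is a real polynomial $P\ne0$ such that $P(D)k$ is a nonnegative measure.

Our main result is the following dichotomy.

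**Theorem 2.2.** *Let $k$ satisfy (K.1-2) and change sign.*

*(i) Suppose that (K.3) holds. Under (F.1-2) and (2.1), we have $\Delta_n^{(2)}\to0$ a.s. whenever*
$$\log(1/\gamma_n')=o(n).\tag{2.2}$$
*If $h_n'=h_n''$, then (2.2) is not needed, and $\gamma_n'=0$ is allowed.*

*(ii) Suppose that (K.3) fails. For all sequences with $h_n\to0$, $nh_n^d\to\infty$ and $0\le\gamma_n\to0$, there is a continuous, compactly supported density for which*
$$\limsup_{n\to\infty}H^{(2)}_{n,h_n,\gamma_n}=+\infty\quad a.s.$$

The density in (ii) satisfies (F.1-2), being bounded and compactly supported. The next theorem shows that (2.2) cannot be weakened once the bandwidth may vary by a constant factor.

**Theorem 2.3.** *Let $k$ satisfy (K.1-2-3) and change sign. Assume (2.1), with $h_n''\ge\lambda h_n'$ for some $\lambda>1$. If (2.2) fails, there is a compactly supported $C^\infty$ density for which $\limsup_n\Delta_n^{(2)}>0$ a.s. If moreover $h_n'\sqrt{\log n}\to0$, the same conclusion holds for the standard normal density.*

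**Remark 2.4.** Take normal data, a kernel as in Theorem 2.3, and $\gamma=0$. The estimator is then strongly consistent along every deterministic bandwidth sequence in $[n^{-1/(d+4)},2n^{-1/(d+4)}]$, but not uniformly over this interval. For these kernels, the threshold is needed only to obtain uniformity in the bandwidth.

We now test (K.3) on the standard family of higher-order kernels (Müller, 1984). For an even integer $s\ge4$ and an integer $\mu\ge0$, let
$$k_{s,\mu}(x):=(1-x^2)^\mu p(x)\,\mathbf 1_{[-1,1)}(x),$$
where $p$ is the even polynomial of degree $s-2$ for which $\int k_{s,\mu}=1$ and $\int x^jk_{s,\mu}(x)\,dx=0$ for $1\le j<s$. The values $\mu=0,1,2$ give the versions of order $s$ of the uniform, Epanechnikov and biweight kernels. For instance, $k_{4,1}(x)=\frac{15}{32}(3-10x^2+7x^4)$ on $[-1,1]$.

**Theorem 2.5.** *The kernels $k_{s,\mu}$ satisfy (K.1-2) and change sign. Condition (K.3)*

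*(a) fails for every $\mu$ if $s\equiv0\pmod4$;*

*(b) fails for every $s$ if $\mu\le2$;*

*(c) holds for all sufficiently large $\mu$, depending on $s$, if $s\equiv2\pmod4$.*

In particular, Theorem 2.2 (i) applies to kernels of arbitrarily high order. For kernels that fail (K.3), we can also identify the smoothness of $f$ that restores consistency.

**Corollary 2.6.** *Let $k$ satisfy (K.1-2) but not (K.3). Take $h_n=n^{-\xi}$ and $\gamma_n=n^{-\zeta}$, with $0<\xi<1/d$ and $\zeta>0$, and let $\omega\not\equiv0$ be a concave modulus of continuity. Then $H^{(2)}_{n,h_n,\gamma_n}\to H(f)$ a.s. for every compactly supported density with modulus of continuity $O(\omega)$ if and only if*
$$\omega(t)=O\big(1/\log(1/t)\big)\quad\text{as }t\downarrow0.$$

All these statements are proved in §4.

**Remark 2.7.** Bouzebda and Elhattab (2011) obtain uniform-in-bandwidth consistency of $H^{(1)}$ for bounded Lipschitz densities, assuming in particular that $n(h_n')^d\gamma_n^4/\log n\to\infty$ (in our normalization). Their convergence of $H^{(2)}$ to $H(f)$ concerns smooth, compactly supported densities, and its proof uses a positive lower bound for $f$. Giné and Mason (2008) treat the leave-one-out estimator under a condition that is met when $f$ is bounded away from zero on its support. Both papers give rates, which we do not. Theorems 2.1 and 2.2 (i) require no continuity of $f$, no upper or lower bound on it, and no relation between the bandwidth and the threshold.

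## 3. Concluding remarks and future works

The two estimators react very differently to negative values of the kernel. The plug-in estimator is unaffected. For the resubstitution estimator, uniform-in-bandwidth consistency requires no threshold when $k\ge0$, and a threshold $e^{-o(n)}$ when $k$ changes sign and satisfies (K.3). No threshold tending to zero suffices when (K.3) fails.

Condition (K.3) is a finite-dimensional feasibility problem. Indeed, if $k^{(j)}$ is the first discontinuous derivative of $k$, only polynomials $P$ of degree at most $j+1$ can occur. We have not determined the smallest $\mu$ in Theorem 2.5 (c). Our classification also leaves out spherical kernels and kernels of unbounded support, such as the Gaussian-based kernels of Wand and Schucany (1990).

## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We write $|E|$ for Lebesgue measure, $\log_+=\max(\log,0)$ and $K_h=h^{-d}K(\cdot/h)$. "Uniformly" refers to $h\in[h_n',h_n'']$ and $\gamma\in[\gamma_n',\gamma_n'']$.

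### Proof of Theorem 2.1

We compare $f_{n,h}$ with histograms, as in the $L_1$ theory of Devroye and Györfi (1985). Let $\mathcal Q_\ell$, $\ell\ge0$, be the partition of $\mathbb R^d$ into dyadic cubes of side $2^{-\ell}$. Let $\hat f_{n,\ell}$ be the histogram on $\mathcal Q_\ell$, and put $\bar f_\ell=\mathbb E\hat f_{n,\ell}$. The first lemma combines a maximal function argument, used similarly by Devroye and Györfi (2021), with the bounded differences argument of Antos and Kontoyiannis (2001).

**Lemma 4.1.** *Under (F.1-2), $\mathbb E|\log(\bar f_\ell/f)(X)|\to0$ as $\ell\to\infty$. If $\ell_n'\le\ell_n''$, $\ell_n'\to\infty$ and $2^{d\ell_n''}/n\to0$, then*
$$\max_{\ell_n'\le\ell\le\ell_n''}\Big\{\frac1n\sum_{i=1}^n\Big|\log\frac{\hat f_{n,\ell}(X_i)}{f(X_i)}\Big|+\|\hat f_{n,\ell}-f\|_1\Big\}\to0\quad a.s.$$

*Proof.* Decomposing the sets involved into maximal dyadic cubes gives, for $t\ge1$,
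$$\mathbb P\Big(\sup_\ell\frac{\bar f_0(X)}{\bar f_\ell(X)}>t\Big)\le\frac1t,\qquad \big|\{\sup_\ell\bar f_\ell>t^2\}\big|\le\frac1{t^2}.$$
The second bound yields $\mathbb P(\sup_\ell\bar f_\ell(X)>t^2)\le\mathbb P(f(X)>t)+1/t$. Moreover, $\mathbb E|\log\bar f_0(X)|$ is the entropy of $\lfloor X\rfloor$. Hence $\sup_\ell|\log\bar f_\ell(X)|$ is integrable.

Since $\bar f_\ell\to f$ a.e., dominated convergence shows that $\mathbb E\sup_{\ell\ge j}|\log(\bar f_\ell/f)(X)|\to0$ as $j\to\infty$. This proves the first assertion. By the strong law, it also gives
$$\sup_{\ell\ge\ell_n'}\frac1n\sum_i\big|\log(\bar f_\ell/f)(X_i)\big|\to0\quad a.s.\tag{4.1}$$

The divergence $\mathcal D_{n,\ell}=\int\hat f_{n,\ell}\log(\hat f_{n,\ell}/\bar f_\ell)$ is nonnegative and nondecreasing in $\ell$. Take $\ell=\ell_n''$. Jensen's inequality given $X_1$, followed by dominated convergence, yields
$$\mathbb E\mathcal D_{n,\ell}=\mathbb E\log\frac{\hat f_{n,\ell}(X_1)}{\bar f_\ell(X_1)}\le\mathbb E\log\Big(1+\frac{2^{d\ell}}{n\bar f_\ell(X)}\Big)\to0.$$
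Write $\mathcal D_{n,\ell}=T_n-n^{-1}\sum_i\log\bar f_\ell(X_i)$, with $T_n=\int\hat f_{n,\ell}\log\hat f_{n,\ell}$. The average tends to $-H(f)$ a.s. and in mean. Changing one observation changes $T_n$ by at most $(1+\log n)/n$. McDiarmid's inequality and the Borel-Cantelli lemma therefore give $T_n-\mathbb ET_n\to0$ a.s. Thus $\max_{\ell\le\ell_n''}\mathcal D_{n,\ell}\to0$ a.s.

Finally, Pinsker's inequality and $\log t\le t-1$ give
$$\|\hat f_{n,\ell}-\bar f_\ell\|_1\le\sqrt{2\mathcal D_{n,\ell}},\qquad \frac1n\sum_i\Big|\log\frac{\hat f_{n,\ell}(X_i)}{\bar f_\ell(X_i)}\Big|\le\mathcal D_{n,\ell}+\|\hat f_{n,\ell}-\bar f_\ell\|_1 .$$
Combine these bounds with (4.1) and $\|\bar f_\ell-f\|_1\to0$. ∎

Fix $\delta\in(0,1]$ such that, in a neighborhood of $[-\delta,\delta]$, $k$ is a polynomial and $k\ge k(0)/2$. We remain free to decrease $\delta$. For $h\le1$, define $\ell(h)$ by $\delta h/2<2^{-\ell(h)}\le\delta h$, and set
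$$g_{n,h}:=\hat f_{n,\ell(h)},\qquad U_{i,h}:=\frac{f_{n,h}(X_i)}{g_{n,h}(X_i)},\qquad Y_{i,h}:=\log_+\frac1{|U_{i,h}|}.$$

Let $R=\lceil2/\delta\rceil+1$ and $V=\{-R,\dots,R\}^d$. If $K_h(x-y)\ne0$, the cubes of $\mathcal Q_{\ell(h)}$ containing $x$ and $y$ have indices that differ by an element of $V$. Consequently,
$$|f_{n,h}(x)|\le C\sum_{v\in V}g_{n,h}(x+2^{-\ell(h)}v),\qquad\frac1n\sum_i|U_{i,h}|\le C.\tag{4.2}$$
The second bound follows from the first, because $n^{-1}\sum_ie(X_i)/g_{n,h}(X_i)\le\int e$ for every $e\ge0$ that is constant on the cubes.

Take $\ell_n'=\ell(h_n'')$, and choose $\ell_n''$ with $2^{-\ell_n''}/h_n'\to0$ and $2^{d\ell_n''}/n\to0$. This is possible by (2.1). Lemma 4.1 then applies to $g_{n,h}$, uniformly in $h$.

**Lemma 4.2.** *Assume (K.1-2), (F.1-2) and (2.1). Almost surely and uniformly, $\|f_{n,h}-f\|_1\to0$,*
$$\frac1n\sum_i\min(Y_{i,h},M)\to0\quad\text{for every }M>0,\tag{4.3}$$
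*and*
$$H^{(2)}_{n,h,\gamma}=H(f)+\frac1n\sum_{i:\,X_i\in A_{n,h,\gamma}}Y_{i,h}+o(1).\tag{4.4}$$

*Proof.* Put $a=2^{-\ell_n''}$ and $\hat f=\hat f_{n,\ell_n''}$. Let $e_h(x)$ be the supremum of $|f_{n,h}-\hat f|$ over the cube of $\mathcal Q_{\ell_n''}$ containing $x$. The oscillation $\Omega_r(t)=\sup_{|t'-t|_\infty\le r}|K(t')-K(t)|$ tends to zero in $L_1$ as $r\to0$. Replacing each observation by the uniform law on its cube, we obtain
$$\int e_h\le\|\Omega_{2a/h_n'}\|_1+\|K_h*\hat f-\hat f\|_1\le\|\Omega_{2a/h_n'}\|_1+\|K_h*f-f\|_1+C\|\hat f-f\|_1 .$$
The right side tends to zero uniformly, a.s. The left side dominates both $\|f_{n,h}-\hat f\|_1$ and $n^{-1}\sum_i|f_{n,h}(X_i)/\hat f(X_i)-1|$.

Lemma 4.1 now gives the $L_1$ convergence. It also shows that, for each $\varepsilon>0$, the proportion of indices with $|U_{i,h}-1|>\varepsilon$ tends to zero uniformly. This proves (4.3). Using (4.2), $\log_+t\le\sqrt t$ and the Cauchy-Schwarz inequality, we also get $n^{-1}\sum_i\log_+|U_{i,h}|\to0$ uniformly.

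With $I=\{i:X_i\in A_{n,h,\gamma}\}$, we have the identity
$$H^{(2)}_{n,h,\gamma}=-\frac1n\sum_{i\in I}\log g_{n,h}(X_i)-\frac1n\sum_{i\in I}\log_+U_{i,h}+\frac1n\sum_{i\in I}Y_{i,h}.$$
If $i\notin I$, then $U_{i,h}<1/2$ or $g_{n,h}(X_i)<2\gamma_n''$. Since $n^{-1}\sum_i|\log g_{n,h}(X_i)|$ stays bounded, the proportion of such indices tends to zero uniformly. By Lemma 4.1 we may replace $g_{n,h}$ by $f$ in the first sum. The strong law, applied to $\log f(X)$ and to $|\log f(X)|\mathbf 1\{|\log f(X)|>M\}$ for each integer $M$, shows that the first term tends uniformly to $H(f)$. ∎

If $k\ge0$, the observations in the cube containing $X_i$ already ensure $U_{i,h}\ge(\delta k(0)/4)^d$. The $Y_{i,h}$ are then bounded, and (4.3)-(4.4) give $\Delta_n^{(2)}\to0$.

For $H^{(1)}$, fix an outcome for which the preceding almost sure statements hold, and take arbitrary $h_n\in[h_n',h_n'']$ and $\gamma_n\in[\gamma_n',\gamma_n'']$. The function $\Phi(t)=t(2+|\log t|)$ is increasing and satisfies $\Phi(2t)\le C\Phi(t)$. Write $g_n^v$ for the translates of $g_{n,h_n}$ appearing in (4.2). Then
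$$\big|\mathbf 1_{A_{n,h_n,\gamma_n}}f_{n,h_n}\log f_{n,h_n}\big|\le C\sum_{v\in V}\Phi(g_n^v),$$
and
$$\int\Phi(g_n^v)=2+\frac1n\sum_i|\log g_{n,h_n}(X_i)|\to\int\Phi(f).$$
The functions $f_{n,h_n}$ and $g_n^v$ tend to $f$ in $L_1$. Every subsequence therefore has a further subsequence along which they all converge a.e. Along it, the generalized dominated convergence theorem gives $H^{(1)}_{n,h_n,\gamma_n}\to H(f)$. Hence $\Delta_n^{(1)}\to0$. ∎

### Proof of Theorem 2.2 (i)

Write $\tilde k(z)=\int e^{-zx}k(x)\,dx$, so that $\tilde k(0)=1$. The nonnegative measure $P(D)k$ has Laplace transform $P\tilde k\not\equiv0$, hence $P\tilde k>0$ on $\mathbb R$. We normalize $P(0)=1$ and put $m=\deg P$. Then
$$P>0\text{ and }\tilde k>0\text{ on }\mathbb R,\qquad m\text{ is even},\qquad m\ge2,\qquad k\in C^{m-2}(\mathbb R).\tag{4.5}$$
Here $m\ne0$ because $k$ changes sign. The last assertion holds because a jump in a derivative of order at most $m-2$ would put a derivative of a Dirac mass into $P(D)k$. In particular, $K$ is Lipschitz.

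In Lemmas 4.3-4.6, all constants depend only on $K$ and on the fixed choices of $P$ and $\delta$. We first construct a substitute for divided differences.

**Lemma 4.3.** *If $\delta$ is small enough, there is $b>0$ with the following property. For any $t_0,\dots,t_m\in[0,\delta]$ at mutual distances at least $\sigma>0$, there is a functional $\Lambda u=\sum_jc_ju(t_j)$ such that $\Lambda1=1$, $\sum_j|c_j|\le C\sigma^{-m}$, and*
$$\Lambda\big(k(\cdot-y)\big)\ge c\,\sigma^b\,\mathbf 1_{[0,\delta]}(y)\quad\text{for all }y\in\mathbb R.$$

*Proof.* We use the mean value theorem of Pólya (1922). Suppose that $P(D)w=0$ has solutions $w_1,\dots,w_m$ whose Wronskians $W(w_1,\dots,w_j)$, $1\le j\le m$, do not vanish on an interval. The theorem states that a nonzero solution has fewer than $m$ zeros there, and that $P(D)u$ vanishes somewhere there whenever $u\in C^m$ has $m+1$ zeros there. The hypothesis holds near $0$ for the solutions with $w_j^{(i-1)}(0)=\mathbf 1\{i=j\}$. We take $\delta$ small enough for it to hold on $[0,\delta]$.

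It follows that any function $u$ can be interpolated at $t_0,\dots,t_m$ by a unique $w+a$, with $P(D)w=0$ and $a\in\mathbb R$. Define $\Lambda u=a$. Applying the theorem to $u-w-a$ shows that, for $u\in C^m[0,\delta]$,
$$\Lambda u=(P(D)u)(x)\quad\text{for some }x\in[0,\delta].\tag{4.6}$$
Taking Lagrange polynomials for $u$ gives $|c_j|\le C\sigma^{-m}$. Taking mollifications of the continuous function $k(\cdot-y)$, and using (K.3), gives $\Lambda(k(\cdot-y))\ge0$.

On $[-\delta,\delta]$, $q=P(D)k$ is a nonnegative polynomial, which is nonzero because $P(0)=1$. After decreasing $\delta$, we have $q(x)\ge c|x|^r$ there, for some $r\ge1$. For $y\in[0,\delta]$ and $\rho>0$, let $w$ solve
$$P(D)w(x)=\big(1-|x-y|^r/\rho^r\big)_+$$
with zero initial data at $0$. Then $|w|\le C\rho$ on $[0,\delta]$. The function $u=k(\cdot-y)-c\rho^r(1-w)$ satisfies $P(D)u\ge0$ on this interval. By (4.6),
$$\Lambda\big(k(\cdot-y)\big)\ge c\rho^r(1-C\rho\sigma^{-m}).$$
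Choose $\rho=\sigma^m/(2C)$ and $b=mr$. ∎

In the next two lemmas, $Q$ is a cube with edges parallel to the axes and side in $(\delta/2,\delta]$. The idea of finding a grid inside a sublevel set comes from Carbery, Christ and Wright (1999).

**Lemma 4.4.** *There is $\alpha>0$ such that the following holds. Let $u=a+\sum_jK(\cdot-y_j)$ be a finite sum with $a\ge0$, and suppose that $N:=a+\#\{j:y_j\in Q\}>0$. Then, for all $\varepsilon>0$,*
$$\big|\{x\in Q:|u(x)|\le N\varepsilon\}\big|\le C\varepsilon^\alpha.$$

*Proof.* We may assume $Q\subset[0,\delta]^d$. Call the set $E$, and suppose that $\eta:=|E|/\delta^d>0$. Draw independent uniform points $t_{i,j}\in[0,\delta]$, for $1\le i\le d$ and $0\le j\le m$. By Jensen's inequality, applied to one coordinate at a time, the grid $\prod_i\{t_{i,0},\dots,t_{i,m}\}$ lies in $E$ with probability at least $\eta^{(m+1)^d}$. The probability that two nodes with the same $i$ are within distance $\sigma$ is at most $C\sigma$. So $E$ contains a grid whose nodes are $\sigma$-separated, with $\sigma=c\eta^{(m+1)^d}$.

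Apply to $u$ the tensor product of the corresponding functionals from Lemma 4.3. Since $K$ is a product kernel,
$$c\,\sigma^{bd}N\le(\Lambda_1\otimes\dots\otimes\Lambda_d)u\le C\sigma^{-md}N\varepsilon .$$
This bounds $\eta$ by a constant times a positive power of $\varepsilon$. ∎

The points at which the estimator is evaluated also enter its definition. The next lemma shows that small values at different sample points nevertheless obey a product bound.

**Lemma 4.5.** *There is $\beta>0$ such that the following holds. Fix finitely many points $y_j\notin Q$, let $Z_1,\dots,Z_N$ be independent and uniform on $Q$, and put*
$$u=\sum_jK(\cdot-y_j)+\sum_{i=1}^NK(\cdot-Z_i).$$
*For all $I\subset\{1,\dots,N\}$ and all $\varepsilon_i>0$,*
$$\mathbb P\big(|u(Z_i)|\le N\varepsilon_i\text{ for all }i\in I\big)\le\prod_{i\in I}\big(C\varepsilon_i^\beta\big).$$

*Proof.* Call the probability $\pi$. We may assume that $I\neq\emptyset$, that all $\varepsilon_i\le1$, and that the smallest of them is $\varepsilon=\varepsilon_1$. Conditioning on $Z_2,\dots,Z_N$ and applying Lemma 4.4 with $a=K(0)>0$, we get
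$$\pi\le C\varepsilon^\alpha.\tag{4.7}$$

By the choice of $\delta$, the restrictions to $Q$ of the functions $N^{-1}\sum_iK(\cdot-z_i)$, with $z\in Q^N$, are polynomials. They are bounded by $\|K\|_\infty$, and they lie in a space whose dimension $r$ depends only on $K$. Hence at most $C\varepsilon^{-r}$ of them form an $\varepsilon$-net of this family for the supremum norm on $Q$.

Each element of the net defines a deterministic function $u^*$, obtained from $u$ by replacing the $Z_i$ by the $z_i$. On our event, one of these functions satisfies $|u^*(Z_i)|\le2N\varepsilon_i$ for all $i\in I$. Independence and Lemma 4.4 give
$$\pi\le C\varepsilon^{-r}\prod_{i\in I}\big(C\varepsilon_i^\alpha\big).\tag{4.8}$$
Raise (4.7) to the power $r/(r+\alpha)$ and (4.8) to the power $\alpha/(r+\alpha)$, and multiply. The separate powers of $\varepsilon$ cancel, which proves the claim with $\beta=\alpha^2/(r+\alpha)$. ∎

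**Lemma 4.6.** *There are $\theta>0$ and numbers $\eta_M$, with $\eta_M\to0$ as $M\to\infty$, such that the following holds. If the sampling density is constant on each cube of $\mathcal Q_{\ell(h)}$, then for all integers $n,M\ge1$,*
$$\mathbb E\exp\Big(\theta\sum_{i=1}^n(Y_{i,h}-M)_+\Big)\le e^{n\eta_M}.$$

*Proof.* Condition on the cube containing each observation, and dilate space by $1/h$. The observations become independent points $Z_i$, each uniform on its cube. In a cube $Q$ containing $N$ of them, we have $U_{i,h}=|Q|\,u(Z_i)/N$, with $u$ as in Lemma 4.5. Now
$$e^{\beta(Y_{i,h}-M)_+/2}\le1+\sum_{y=M}^\infty e^{\beta y/2}\,\mathbf 1\{Y_{i,h}\ge y\}.$$
Multiply over the points of $Q$, expand, and apply Lemma 4.5 to each term. Conditionally on the points outside $Q$, the product has expectation at most
$$\Big(1+C\sum_{y\ge M}e^{-\beta y/2}\Big)^N\le e^{N\eta_M},\qquad\eta_M:=C\sum_{y\ge M}e^{-\beta y/2}.$$

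Color the cubes by their indices modulo $R+1$. Distinct cubes of one color do not interact through the kernel. Their products are therefore independent, given the points in the cubes of all other colors. The product over one color thus has expectation at most $e^{n\eta_M}$. Hölder's inequality over the colors gives the result with $\theta=\beta/(2(R+1)^d)$. ∎

We pass to the true density by a change of measure, as in the proof of Stein's lemma on testing. Let $\mathcal H_n\subset[h_n',h_n'']$ be deterministic finite sets with $\log\#\mathcal H_n=o(n)$. We claim that
$$\max_{h\in\mathcal H_n}\frac1n\sum_{i=1}^nY_{i,h}\to0\quad a.s.\tag{4.9}$$
Given $\eta>0$, choose $M$ with $\eta_M\le\eta$. By Lemma 4.1, choose $\ell$ with $\mathbb E\log(f/\bar f_\ell)(X)<\eta$. Consider the events
$$\mathcal B_n=\Big\{\max_{h\in\mathcal H_n}\theta\sum_i(Y_{i,h}-M)_+>4\eta n\Big\},\qquad\mathcal G_n=\Big\{\prod_i\frac{f(X_i)}{\bar f_\ell(X_i)}\le e^{\eta n}\Big\}.$$
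For large $n$, we have $\ell(h)\ge\ell$ for all $h\in\mathcal H_n$. If the sample were drawn from $\bar f_\ell$, Lemma 4.6 would bound the probability of $\mathcal B_n$ by $\#\mathcal H_n\,e^{-3\eta n}\le e^{-2\eta n}$. Under $f$, it follows that $\mathbb P(\mathcal B_n\cap\mathcal G_n)\le e^{-\eta n}$.

By the strong law, $\mathcal G_n$ holds eventually, a.s. Hence $\mathcal B_n$ occurs only finitely often. In view of (4.3), the upper limit in (4.9) is at most $4\eta/\theta$. Letting $\eta\downarrow0$ along a sequence proves (4.9).

If $h_n'=h_n''$, the theorem follows from (4.4) and (4.9), for any thresholds. Otherwise assume (2.2). For large $n$, the maps $h\mapsto f_{n,h}(x)$ are Lipschitz on $[h_n',h_n'']$ with constant $C(h_n')^{-d-1}\le n^2$. Also, $\ell(h)$ takes only $O(\log n)$ values on this interval. We can therefore choose $\mathcal H_n$ with $O(n^2/\gamma_n')=e^{o(n)}$ elements, such that each $h$ has some $h^*\in\mathcal H_n$ with
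$$\ell(h^*)=\ell(h),\qquad|h-h^*|\le\gamma_n'/n^2.$$
If $X_i\in A_{n,h,\gamma}$, then $f_{n,h}(X_i)\ge\gamma_n'$, so that $|f_{n,h^*}(X_i)|\le2f_{n,h}(X_i)$. Consequently,
$$Y_{i,h}\le Y_{i,h^*}+\min(Y_{i,h},\log2).$$
Now (4.3), (4.4) and (4.9) yield $\Delta_n^{(2)}\to0$ a.s. ∎

### Proof of Theorem 2.2 (ii)

When (K.3) fails, the kernel annihilates a positive function on an interval.

**Lemma 4.7.** *If (K.3) fails, there are a smooth function $w\ge0$ supported in $[-3,3]$ and a nonempty open interval $J\subset(0,1)$ such that $w>0$ and $k*w=0$ on $J$.*

*Proof.* In this proof, let $m\ge1$ be the smallest integer such that $k^{(m-1)}$ has a jump, and put $\nu_j=D^jk$ for $0\le j\le m$. These signed measures are linearly independent, as their Laplace transforms show. For $j<m$, $\nu_j$ has a bounded density. The measure $\nu_m$ is the sum of a bounded density and finitely many atoms. Let $\kappa\ne0$ be the mass of one of these atoms, located at $t$. Functions on $[-2,2]$ will be extended by zero.

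As $w$ ranges over the strictly positive continuous functions on $[-2,2]$, the vectors $((\nu_j*w)(0))_{0\le j\le m}$ form a convex subset of $\mathbb R^{m+1}$. If this set missed the origin, a separating hyperplane would give a nontrivial combination $\sum_ja_j\nu_j\ge0$, which is (K.3). So there is a continuous $w_0>0$ on $[-2,2]$ with $(\nu_j*w_0)(0)=0$ for all $j\le m$.

We now perturb $w_0$. Choose $e_i\in C[-2,2]$ with $(\nu_j*e_i)(0)=\mathbf 1\{i=j\}$ for $0\le i,j<m$. For $0<\eta<1$ and $\phi\in L_\infty(0,\eta)$, extended by zero, put
$$v_\phi=\kappa^{-1}\phi(\cdot+t),\qquad S\phi=v_\phi-\sum_{i<m}(\nu_i*v_\phi)(0)\,e_i .$$
Then $(\nu_j*S\phi)(0)=0$ for $j<m$, and $\|S\phi\|_\infty\le C\|\phi\|_\infty$.

Consider $\nu_m*S\phi$ on $(0,\eta)$. The atom at $t$, acting on $v_\phi$, contributes $\phi$. For small $\eta$, the other atoms acting on $v_\phi$ contribute nothing. All remaining terms are $O(\eta)\|\phi\|_\infty$. Thus $\phi\mapsto(\nu_m*S\phi)|_{(0,\eta)}$ is within $O(\eta)$ of the identity on $L_\infty(0,\eta)$. For small $\eta$ we can therefore solve
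$$\nu_m*S\phi=-\nu_m*w_0\ \text{ on }(0,\eta),\qquad\|\phi\|_\infty\le2\sup_{(0,\eta)}|\nu_m*w_0|.$$
The supremum tends to zero with $\eta$, since $\nu_m*w_0$ is continuous near $0$ and vanishes at $0$. Hence $w_1=w_0+S\phi$ is positive on $[-2,2]$ for small $\eta$.

The function $k*w_1$ is of class $C^{m-1}$, and its derivatives of orders $0,\dots,m-1$ vanish at $0$. Its $m$-th derivative vanishes on $(0,\eta)$. So $k*w_1=0$ on $(0,\eta)$. Let $w$ be the convolution of $w_1$ with a smooth density supported in $[-\eta/3,\eta/3]$, and take $J=(\eta/3,2\eta/3)$. ∎

Normalize $w\le1$, and set
$$G(x)=\sum_{j\in\mathbb Z}w(x_1-6j),\qquad\mathcal Z=\{x\in\mathbb R^d:x_1\in J+6\mathbb Z\}.$$
Then $0\le G\le1$ and $K*G=0$ on $\mathcal Z$. The periodic function $G\mathbf 1_{\mathcal Z}$ has mean $c_0=\frac16\int_Jw>0$.

Choose smooth functions $0\le\psi_j\le1$, $j\ge1$, with disjoint supports in $(0,1)^d$, such that $\psi_j=1$ in a neighborhood of a closed cube $B_j$. Let $\psi_0$ be a smooth density supported in $(2,3)^d$. For $a_j,b_j\in(0,4^{-j}]$ and increasing integers $n_j$, define
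$$f(x)=b_0\psi_0(x)+\sum_{j\ge1}\psi_j(x)\big\{a_jG(x/h_{n_j})+b_j\big\},\tag{4.10}$$
where $b_0\in[1/2,1]$ normalizes the integral. This density is continuous and compactly supported, and it is bounded by a constant independent of our choices.

Write $n=n_j$, $h=h_{n_j}$, $E_j=B_j\cap h\mathcal Z$ and $p_j=c_0a_j|B_j|/2$. As soon as $n_j$ exceeds a bound depending only on $j$, which we require from now on,
$$K_h*f=b_j\ \text{ on }E_j,\qquad\mathbb P(X\in E_j)\ge p_j .$$
Suppose in addition that
$$\gamma_{n_j}\le b_j/2,\qquad n_jh_{n_j}^db_j^2p_j\to\infty,\qquad p_j\log(1/b_j)\to\infty.\tag{4.11}$$
This can be arranged by taking $a_j=4^{-j}$, then $b_j$ small, and then $n_j$ large.

For $x\in E_j$, the usual variance bound gives
$$\mathbb E\big[(f_{n,h}(X_1)-b_j)^2\mid X_1=x\big]\le C/(nh^d).$$
The expected proportion of indices with $X_i\in E_j$ and $|f_{n,h}(X_i)-b_j|>b_j/2$ is thus at most $C/(nh^db_j^2)=o(p_j)$. Also $n_jp_j\to\infty$. Hence, with probability tending to one, at least $np_j/2$ indices satisfy $b_j/2\le f_{n,h}(X_i)\le2b_j$. Almost surely, this happens for infinitely many $j$.

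None of these indices is removed by the threshold. By Lemma 4.1 and (4.2), $n^{-1}\sum_i\log_+|f_{n,h}(X_i)|$ is a.s. bounded. So, a.s., for infinitely many $j$,
$$H^{(2)}_{n_j,h_{n_j},\gamma_{n_j}}\ge\frac{p_j}2\log\frac1{2b_j}-O(1),$$
and the right side tends to infinity by (4.11). ∎

### Proof of Theorem 2.3

We may assume $\lambda\le2$. Since (2.2) fails, there are $\tau>0$ and an infinite set $\mathcal N$ of integers on which $\gamma_n'\le e^{-\tau n}$.

By (4.5), $k$ is continuous. Let $t_0=\inf\{|t|:k(t)<0\}>0$, and pick $t$ with $k(t)<0$ and $|t|<\lambda t_0$. There are small disjoint cubes $B,B'\subset[-2,2]^d$, centered at $0$ and $(t,0,\dots,0)$, and a constant $c_1>0$, such that
$$K(x-y)\le-c_1,\qquad K((x-y)/\lambda)\ge0\qquad(x\in B',\ y\in B).$$
Fix an integer $r>K(0)/c_1$, and write $h=h_n'$. Call a cube $z+h[-4,4]^d$ *critical* if it contains one observation $X_i$ in $z+hB'$, exactly $r$ observations in $z+hB$, and no others. In that case, for large $n$,
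$$f_{n,h}(X_i)<0,\qquad f_{n,\lambda h}(X_i)\ge\frac{K(0)}{n(\lambda h)^d}\ge\frac1n .$$
By continuity, some $h^\circ\in[h,\lambda h]$ gives $f_{n,h^\circ}(X_i)=e^{-\tau n}$. Since $g_{n,h^\circ}(X_i)\ge1/n$, we have $Y_{i,h^\circ}\ge\tau n-\log n$. If $n\in\mathcal N$, this index survives the threshold $\gamma_n'$, and (4.4) gives $\Delta_n^{(2)}\ge\tau-o(1)$.

Suppose that the set $\{1\le nh^df\le2\}$ contains $L$ disjoint cubes of side $8h$. Each splits into the three regions described above, whose expected counts lie between two positive constants. By Le Cam's Poisson approximation, the $3L$ counts are jointly within total variation distance $O(L^2/n)$ of independent Poisson variables. The probability that no cube is critical is therefore at most $(1-c)^L+O(L^2/n)$.

It now suffices to find a subsequence of $\mathcal N$ along which, for every fixed $L$, such cubes eventually exist. A critical cube then exists with probability tending to one, and hence for infinitely many $n\in\mathcal N$, a.s.

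For the first assertion, take $f=b_0\psi_0+\sum_{j\ge1}b_j\psi_j$, with the functions $\psi_j$ of (4.10) and $b_j=1/(n_j(h_{n_j}')^d)$. Choose $n_j\in\mathcal N$ so large that $b_j\|\psi_j\|_{C^j}\le4^{-j}$ and that $B_j$ contains $j$ disjoint cubes of side $8h_{n_j}'$.

For the normal density, $\{1\le nh^df\le2\}$ is eventually a spherical shell of width at least $c/\sqrt{\log n}$. It contains arbitrarily many such cubes when $h\sqrt{\log n}\to0$. ∎

### Proof of Theorem 2.5

Write $k=k_{s,\mu}$. By the moment conditions, $y(x)=xp(x)$ is orthogonal to all polynomials of degree at most $s-2$ for the weight $(1-x^2)^\mu$. It is thus a multiple of the Gegenbauer polynomial of degree $s-1$. Its zeros are simple and lie in $(-1,1)$. By the Gegenbauer differential equation, at each of them
$$(1-x^2)y''=(2\mu+2)xy'.$$
Moreover, $p(0)=\int pk=\int_{-1}^1p^2(1-x^2)^\mu\,dx>0$. So (K.1-2) hold, and $k$ has exactly $s/2-1$ sign changes in $(0,1)$.

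**(a)** If $4$ divides $s$, then $k$ is negative just inside both ends of its support. Hence $\tilde k(z)<0$ for large real $z$, and (4.5) rules out (K.3).

**(b)** By (a), we may assume $s\ge6$. Suppose that (K.3) holds. Since $k^{(\mu)}$ jumps at $1$, (4.5) forces $m=2$ and $\mu\ge1$. As $k$ is even, averaging $P(D)k$ and $P(-D)k$ gives $k+ak''\ge0$ on $(-1,1)$ for some $a>0$.

At the second positive zero $x$ of $p$, we have $k'(x)>0$. From $k=y\,(1-x^2)^\mu/x$ we get
$$\frac{k''(x)}{k'(x)}=\frac{2(1-\mu)x}{1-x^2}-\frac2x<0 .$$
Thus $k(x)+ak''(x)<0$, a contradiction.

**(c)** Condition (K.3) is invariant under dilations. Put $L=\sqrt{2\mu}$ and
$$k_\mu(x):=L^{-1}k_{s,\mu}(x/L)=(1-x^2/L^2)^\mu p_\mu(x),\qquad|x|<L.$$
The moments of the weight converge to those of $e^{-x^2/2}$, so the coefficients of $p_\mu$ converge. Hence $k_\mu$ converges, locally uniformly with all derivatives, to $k_\infty=p_\infty\varphi$. Here $\varphi$ is the standard normal density, and $k_\infty$ is the Gaussian-based kernel of order $s$ of Wand and Schucany (1990).

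For a polynomial $q$, write $\int e^{-zx}q(x)\varphi(x)\,dx=F_q(z)e^{z^2/2}$, where $F_q$ is a polynomial of the same degree as $q$. The moment conditions give
$$F_{p_\infty}(z)=T(z):=\sum_{j<s/2}\frac{(-z^2/2)^j}{j!}.$$
In particular $p_\infty$ has degree $s-2$, so the zeros of $p_\mu$ remain bounded. Taylor polynomials of even degree of the exponential function are positive on $\mathbb R$. Since $s/2-1$ is even, $T>0$ on $\mathbb R$.

We claim that $T$ divides $F_q$ for some polynomial $q$ that is strictly positive on $\mathbb R$. As $T$ is even, divisibility means that $\int qv\varphi=0$ for every $v$ in the finite-dimensional space $\mathcal V$ of real solutions of $T(D)v=0$. If no such $q$ existed, separation would give a nonzero $v\in\mathcal V$ with $\int qv\varphi\ge0$ for all positive polynomials $q$, and hence for all squares. Polynomials are dense in $L_2(|v|\varphi\,dx)$, so this implies $v\ge0$.

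For a root $a+ib$ of $T$ we have $b\ne0$. The operator
$$v\mapsto v+e^{-a\pi/|b|}\,v(\cdot+\pi/|b|)$$
annihilates $e^{(a+ib)x}$ and does not decrease nonnegative functions. The product of these operators over the roots, with multiplicity, annihilates $\mathcal V$. Therefore $v=0$, and this contradiction proves the claim.

Write $F_q=PT$. Then $P(D)k_\infty=q\varphi>0$. Also $P>0$ on $\mathbb R$, so its degree $m$ is even and its leading coefficient $a_m$ is positive. For $\mu>m$, $P(D)k_\mu$ is a continuous function. On any fixed interval $[-x_0,x_0]$, it is positive for large $\mu$.

It remains to treat $x_0<|x|<L$, with $x_0$ large. There $k_\mu>0$, because $s/2-1$ is even. Put $\chi=\log k_\mu$ and $\rho=|x|/(1-x^2/L^2)\ge x_0$. Note that $L/(L-|x|)\le2\rho/|x|$, and that $\mu\le L^j$ for $j\ge2$. Uniformly in large $\mu$, we therefore have $|\chi'|=\rho+O(1/|x|)$ and
$$|\chi^{(j)}|\le C\Big(\frac{\mu}{(L-|x|)^j}+\frac1{|x|^j}\Big)\le C\Big(\frac{\rho}{x_0}\Big)^j,\qquad2\le j\le m.$$
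By Faà di Bruno's formula, $k_\mu^{(j)}/k_\mu=(\chi')^j+O(\rho^j/x_0^2)$ for $j\le m$. Hence
$$P(D)k_\mu=k_\mu\,\rho^m\big(a_m+O(1/x_0)\big).$$
Choosing first $x_0$ and then $\mu$ large, we obtain $P(D)k_\mu\ge0$ on $\mathbb R$. ∎

### Proof of Corollary 2.6

Suppose that $\omega(t)=O(1/\log(1/t))$. For bounded $f$, Theorem 1 of Einmahl and Mason (2005) gives
$$\|f_{n,h_n}-\mathbb Ef_{n,h_n}\|_\infty=O\Big(\sqrt{\log n/(nh_n^d)}\Big)\quad a.s.$$
The same bound holds for $g_{n,h_n}$, whose values are those of a uniform-kernel estimator at the centers of the cubes. Both biases are $O(\omega(h_n))$. So, a.s., both estimators are eventually within $r_n=C/\log n$ of $f$ in supremum norm.

If $f(X_i)\ge2r_n$, then $Y_{i,h_n}\le\log3$, and these indices are handled by (4.3). Since $f$ has compact support,
$$\mathbb P(f(X)<2r_n)\le2r_n\,\big|\{0<f<2r_n\}\big|=o(1/\log n).$$
By Hoeffding's inequality, the remaining indices a.s. form a proportion $o(1/\log n)$. Those that survive the threshold have $Y_{i,h_n}\le\log_+(3r_n/\gamma_n)=O(\log n)$. Consistency follows from (4.4).

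Conversely, suppose that $\omega(t)\log(1/t)$ is unbounded as $t\downarrow0$. By monotonicity, $\omega(h_n)\log n$ is unbounded. In (4.10), take
$$a_j=4^{-j}\omega(h_{n_j}),\qquad b_j=n_j^{-c},\qquad0<c<\min\{\zeta,(1-d\xi)/2\}.$$
Choose $n_j$ large, in such a way that $\omega(h_{n_j})\le1$, $\gamma_{n_j}\le b_j/2$,
$$p_j\log n_j\ge j\qquad\text{and}\qquad\max(h_{n_j},4^jb_j)\,\|\psi_j\|_{C^1}\le1 .$$
Then (4.11) holds, so the estimator is a.s. unbounded. For $t\le1$, concavity of $\omega$ bounds the modulus of continuity of the $j$-th term in (4.10) by
$$C4^{-j}\big\{\omega(h_{n_j})\min(1,t/h_{n_j})+t\big\}\le C4^{-j}\omega(t).$$
Thus $f$ has modulus of continuity $O(\omega)$. ∎

## References

Ahmad, I. A. and Lin, P.-E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. *IEEE Trans. Inform. Theory* **22**, 372–375.

Antos, A. and Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Structures Algorithms* **19**, 163–193.

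Beirlant, J., Dudewicz, E. J., Györfi, L. and van der Meulen, E. C. (1997). Nonparametric entropy estimation: an overview. *Int. J. Math. Stat. Sci.* **6**, 17–39.

Bouzebda, S. and Elhattab, I. (2011). Uniform-in-bandwidth consistency for kernel-type estimators of Shannon's entropy. *Electron. J. Stat.* **5**, 440–459. arXiv:0807.2153.

Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **12**, 981–1015.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Devroye, L. and Györfi, L. (2021). On the consistency of the Kozachenko-Leonenko entropy estimate. arXiv:2102.12952.

Dmitriev, Yu. G. and Tarasenko, F. P. (1973). On the estimation of functionals of the probability density and its derivatives. *Theory Probab. Appl.* **18**, 628–633.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–1403.

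Giné, E. and Mason, D. M. (2008). Uniform in bandwidth estimation of integral functionals of the density function. *Scand. J. Statist.* **35**, 739–761.

Györfi, L. and van der Meulen, E. C. (1987). Density-free convergence properties of various estimators of entropy. *Comput. Statist. Data Anal.* **5**, 425–436.

Györfi, L. and van der Meulen, E. C. (1991). On the nonparametric estimation of the entropy functional. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.), 81–95. Kluwer, Dordrecht.

Hall, P. and Morton, S. C. (1993). On the estimation of entropy. *Ann. Inst. Statist. Math.* **45**, 69–88.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* **48**, 3228–3250.

Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density. *Ann. Inst. Statist. Math.* **41**, 683–697.

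Kandasamy, K., Krishnamurthy, A., Póczos, B., Wasserman, L. and Robins, J. M. (2015). Nonparametric von Mises estimators for entropies, divergences and mutual informations. *Advances in Neural Information Processing Systems* **28**, 397–405.

Müller, H.-G. (1984). Smooth optimum kernel estimators of densities, regression curves and modes. *Ann. Statist.* **12**, 766–774.

Pólya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.* **24**, 312–324.

Wand, M. P. and Schucany, W. R. (1990). Gaussian-based kernels. *Canad. J. Statist.* **18**, 197–204.
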